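# A Dichotomy for Neighborhood Search in Sparsity Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quality of the points that neighborhood search returns when a strongly convex function, with condition number $\kappa$, is minimized under convex constraints and a bound $s$ on the number of nonzero variables. We classify problems by the graph of their Hessian and prove that, for graph classes closed under subgraphs and disjoint unions, only two behaviors occur. If the class is hyperfinite, a radius independent of the dimension and of $s$ makes every local optimum at least as good as every solution with $s/(1+\varepsilon)$ nonzeros. Bounds on the variables and a fixed number of coupling constraints are allowed. For every other class, the factor $1+\varepsilon$ must be replaced by $\Theta(\kappa^2)$, however large the fixed radius is. On planar graphs of maximum degree $\Delta$, the radius that is necessary and sufficient is $\varepsilon^{-\Theta(\sqrt\kappa\log\Delta)}$. The guarantees apply to the Sparse Neighborhood Search method of Lapucci, Levato, Rinaldi and Sciandrone.

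## 1. Introduction

The subject of this paper is the problem

$$\min_x\ f(x)\quad\text{s.t.}\quad \|x\|_0\le s,\quad x\in X, \tag{1.1}$$

in which $f$ is continuously differentiable on $\mathbb R^n$, the set $X$ is closed and convex, and $s<n$ is a positive integer. Best subset selection, sparse deconvolution and portfolio selection with few assets all take this form. The problem is NP-hard already for least squares [23].

Three lines of work are relevant here. The first develops optimality conditions that account for changes of the support, together with methods that reach them [4, 5, 7, 16]. Lapucci, Levato, Rinaldi and Sciandrone [18] unify several such conditions through a neighborhood of adjustable radius, which their Sparse Neighborhood Search (SNS) explores. In their experiments the solutions improve steadily with the radius, but their theory does not compare the limit points with a global minimizer.

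The second line obtains global guarantees by spending extra variables. For $X=\mathbb R^n$ and condition number $\kappa$, swap and thresholding methods match the best $k$-sparse point when $s$ is of order $\kappa^2k$ [17, 25]. This order is necessary for a standard single-swap method [2]. With $s=k$, single swaps secure a fraction $1/\kappa^2$ of the optimal decrease [14]. Regularized methods need only $O(\kappa k)$ variables [2, 21], and under a small-set expansion hypothesis no polynomial algorithm achieves a smaller power of $\kappa$ [19]. Support-preserving side constraints are treated in [13].

The third line uses dynamic programming to exploit the sparsity pattern of a quadratic objective. It covers banded matrices [11] and graphs of bounded treewidth and polynomial growth [6].

These results leave open the question raised by the experiments in [18]: *on which problems does a larger neighborhood close the gap to global optimality, at a rate independent of the dimension?*

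We answer it completely in terms of the Hessian pattern. Let $\beta(r)$ be the worst-case factor by which the sparsity budget must be enlarged for a point that is optimal under $r$ swaps to match the global optimum. For every class $\mathcal G$ of Hessian graphs closed under subgraphs and disjoint unions, we prove that

$$\lim_{r\to\infty}\beta(r)=\begin{cases}1&\text{if }\mathcal G\text{ is hyperfinite},\\ \Theta(\kappa^2)&\text{otherwise.}\end{cases}$$

Thus neighborhood search is either an approximation scheme or, up to a constant depending on $\mathcal G$, no better than on unstructured problems. The first case includes banded, lattice and bounded-degree planar patterns. It allows nonquadratic objectives, dense low-rank terms and side constraints. In the second case, no neighborhood of polynomial size chosen independently of $f$ does better.

Analyzing local search through separators is a known technique in discrete optimization [9, 10, 15, 22]. Two difficulties are specific to (1.1). A small separator may carry most of the norm of the difference between two solutions, and our guarantee leaves no room for an error in the objective value. We handle the first by replacing that difference with a localized vector, and the second by trading extra variables for a strict decrease of $f$.

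Section 2 introduces the notions we use. Section 3 recalls SNS and analyzes it for arbitrary patterns. Section 4 treats hyperfinite classes, Section 5 proves the lower bounds and the dichotomy, and Section 6 concludes. Appendix A proves two elementary facts about graphs.

## 2. Basic definitions and preliminary results

We keep the notation of [18]. The support of a vector $z$ is $I_1(z)$, its complement is $I_0(z)$, and $\Pi_C$ is the projection onto $C$. We write $z_I$ for $z$ with the entries outside $I$ set to zero, $e_i$ for the unit vectors, and $\mathbf 1$ for the vector of ones. We also set
$$[0,d]=\{v\mid v_i=t_id_i,\ 0\le t_i\le1\ \text{for all } i\}.$$

The mixed-integer reformulation of (1.1) from [8] has variables $y\in\mathcal Y$ and $x\in\mathcal X(y)$, where
$$\mathcal Y=\{y\in\{0,1\}^n\mid |I_0(y)|\le s\},\qquad \mathcal X(y)=\{x\in X\mid I_1(x)\subseteq I_0(y)\}.$$
The neighborhood $\mathcal N_\rho(x,y)$ contains one pair $(\hat x,\hat y)$ for each $\hat y\in\mathcal Y$ within Hamming distance $\rho$ of $y$ such that $\mathcal X(\hat y)\ne\emptyset$. The point $\hat x$ is obtained by zeroing the entries of $x$ where $y$ and $\hat y$ differ, and projecting onto $\mathcal X(\hat y)$.

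The $\mathcal N$-stationarity of [18] compares $f(x)$ with the values $f(\hat x)$, and this is too weak for our purpose. If $X=\mathbb R^n$ and $f$ is strictly convex, any point with $s$ nonzeros that is optimal on its own support passes that test for every $\rho$. We use the following condition, the analogue for (1.1) of the full swap inescapable minima of [16].

**Definition 2.1.** Let $r\ge1$ be an integer. A feasible point $w$ of (1.1) is an *$r$-neighbor* of a feasible point $x$ if $|I_1(w)\setminus I_1(x)|\le r$. We call $x$ *$r$-optimal* if $f(x)\le f(w)$ for all its $r$-neighbors $w$.

Throughout, a *class* $\mathcal G$ is a family of finite graphs that contains the one-vertex graph and is closed under isomorphism, subgraphs and disjoint unions. The next notion is due to Elek; see [24].

**Definition 2.2.** A class is *hyperfinite* if for every $\varepsilon>0$ there is a $q$ with the following property. Each graph of the class with $N$ vertices can be split into components of at most $q$ vertices by deleting at most $\varepsilon N$ edges.

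Let $\Delta$ be the supremum of the degrees in $\mathcal G$. Let $V(j)\le(\Delta+1)^j$ be the supremum of the sizes of balls of radius $j$. For a vertex set $R$, let $\partial R$ be the set of vertices outside $R$ with a neighbor in $R$, and put
$$\varphi(q)=\sup_{\emptyset\ne G\in\mathcal G}\ \min_{1\le|R|\le q}\frac{|\partial R|}{|R|}.$$
This function is nonincreasing. The following standard facts are proved in Appendix A.

**Lemma 2.3.**

(i) Each $G\in\mathcal G$ with $N$ vertices has a set of at most $\varphi(q)N$ vertices whose removal leaves components of at most $q$ vertices.

(ii) $\mathcal G$ is hyperfinite if and only if $\Delta<\infty$ and $\varphi(q)\to0$.

We next measure the part of a problem that may couple all the variables.

**Definition 2.4.** A function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has *coupling rank at most $m$* if, for all $x,z$ in its domain and $d=z-x$, there is an $A\in\mathbb R^{m\times n}$ such that
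$$h(x+v)\le(1-\tau)h(x)+\tau h(z)\quad\text{whenever }\tau\in[0,1],\ v\in[0,d],\ Av=\tau Ad .$$

Such a function is convex, and coupling rank is subadditive.

**Example 1.** The indicator function of a box has coupling rank $0$. If $\psi$ is convex, possibly extended-valued, and $B$ has $m$ rows, then $\psi(Bx)$ has coupling rank at most $m$. This covers $m$ linear constraints, or $m$ risk factors in a portfolio model. A separable convex function $\sum_i\psi_i(x_i)$ has coupling rank at most $1$, and so does the indicator of any of its sublevel sets. To see this, let $A$ be the row with entries $(\psi_i(z_i)-\psi_i(x_i))/d_i$, read as $0$ when $d_i=0$.

The following assumption is in force from now on. Here $\iota_X$ is the indicator function of $X$.

**Assumption 1.** Problem (1.1) is *of type $(\mathcal G,\kappa,m)$*. This means that $f+\iota_X=g+h$, where:

- $h$ has coupling rank at most $m$;
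- $g$ is twice continuously differentiable, and $\mu I\preceq\nabla^2g\preceq LI$ with $\mu>0$ and $L=\kappa\mu$;
- the *Hessian graph* $G$, which joins $i\ne j$ unless $\partial_i\partial_jg\equiv0$, belongs to $\mathcal G$.

In particular, $f$ is $\mu$-strongly convex on $X$.

**Definition 2.5.** For fixed $(\mathcal G,\kappa,m)$, let $\beta(r)$ be the infimum of the numbers $\beta\ge1$ with the following property. In every problem of this type, whatever $n$ and $s$ are, every $r$-optimal point $x^*$ satisfies
$$f(x^*)\le f(z)\quad\text{for all }z\in X\text{ with }\beta\|z\|_0\le s.$$

The function $\beta$ is nonincreasing, and we denote its limit by $\beta(\infty)$.

## 3. Algorithmic framework

We use SNS without modification. Write $\operatorname{res}(x,y)=\|x-\Pi_{\mathcal X(y)}[x-\nabla f(x)]\|$. A *descent step* is an Armijo line search along the projected gradient direction. Given a threshold $\xi$ and positive tolerances $\eta_k,\zeta_k$, iteration $k$ proceeds as follows.

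1. Take a descent step from $x^k$ on $\mathcal X(y^k)$, obtaining $\tilde x^k$.
2. For each $(x',y')\in\mathcal N_\rho(\tilde x^k,y^k)$ with $f(x')\le f(\tilde x^k)+\xi$, take descent steps $u\mapsto u^+$ on $\mathcal X(y')$, starting from $x'$. If $f(u^+)\le f(\tilde x^k)-\eta_k$, accept $(u^+,y')$ as the next iterate and end the iteration. Otherwise, abandon $y'$ once $\operatorname{res}(u,y')\le\operatorname{res}(x^k,y^k)+\zeta_k$.
3. If all candidates are abandoned, set $(x^{k+1},y^{k+1})=(\tilde x^k,y^k)$. If also $f(x^{k+1})>f(x^k)-\eta_k$, the iteration is *unsuccessful*, and $\eta_k$ is reduced by a fixed factor.

The tolerance $\zeta_k$ is reduced by a fixed factor at every iteration.

### 3.1. Convergence analysis

We quote three facts from [18, Section 3.1]. They hold when $\nabla f$ is Lipschitz continuous and the feasible level sets are compact. The values $f(x^k)$ are nonincreasing, there are infinitely many unsuccessful iterations, and $\eta_k$, $\zeta_k$ and $\operatorname{res}(x^k,y^k)$ tend to zero.

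**Theorem 3.1.** Let $\nabla f$ be Lipschitz continuous, let $\rho=2r$, and let $\xi$ be sufficiently large. Then every accumulation point of the points $x^{k+1}$ produced by unsuccessful iterations is $r$-optimal.

*Proof.* The points $\tilde x^k$ lie in the compact set $\{x\in X\mid f(x)\le f(x^0)\}$. The starting points $x'$ therefore lie in a compact set independent of $\xi$. For large $\xi$, Step 2 skips no neighbor.

Suppose that $\tilde x^k\to x^*$ and $y^k=y^*$ along a subsequence of unsuccessful iterations. Let $w$ be an $r$-neighbor of $x^*$. Add to $I_0(y^*)$ the at most $r$ indices of $I_1(w)$ that it misses. Then delete at most $r$ indices outside $I_1(w)$ to restore the size bound $s$. This gives $y'\in\mathcal Y$, within distance $2r$ of $y^*$, with $w\in\mathcal X(y')$.

At each iteration of the subsequence, $y'$ is abandoned at a point $u^k$ satisfying
$$f(\tilde x^k)-\eta_k<f(u^k)\le f(x^0)+\xi,\qquad \operatorname{res}(u^k,y')\to0 .$$
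An accumulation point $u$ of $\{u^k\}$ is stationary on $\mathcal X(y')$, and hence minimizes $f$ there. Thus $f(x^*)\le f(u)\le f(w)$. ∎

To assess $r$-optimal points we must construct good neighbors. For a feasible $x$ and a point $z\in X$, we will use the notation
$$d=z-x,\quad P=I_1(z)\setminus I_1(x),\quad R=I_1(x)\setminus I_1(z),\quad p=|P|,\quad \sigma=s-\|x\|_0,$$
$$\Phi(v)=g(x+v)-g(x)-\nabla g(x)^\top v .$$
Then
$$|R|+\sigma-p=s-\|z\|_0,\qquad \tfrac\mu2\|v\|^2\le\Phi(v)\le\tfrac L2\|v\|^2. \tag{3.1}$$

The next lemma turns a random move that is good on average into a single good move. It is a Shapley–Folkman argument, of the kind applied to relaxations of sparse programs in [1].

**Lemma 3.2.** Let $\tau\in[0,1]$ and $d=\sum_{\ell=1}^Ju^\ell$, where each *piece* $u^\ell\in[0,d]$ has at most $q$ nonzeros. Let $T_\ell$ be random variables with finitely many values in $[0,1]$ and mean $\tau$. Let $c_\ell$ be convex functions such that $\Phi(\sum_\ell t_\ell u^\ell)\le\sum_\ell c_\ell(t_\ell)$ for all $t\in[0,1]^J$. Put
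$$n_\ell^+=|I_1(u^\ell)\cap P|,\qquad n^-_\ell=|\{i\in R\mid u_i^\ell=d_i\}|,$$
$$\mathrm{In}=\sum_\ell n_\ell^+\,\mathbb P(T_\ell>0),\qquad \mathrm{Out}=\sum_\ell n_\ell^-\,\mathbb P(T_\ell=1).$$
Then there is a $w\in X$ such that
$$\begin{aligned} f(w)&\le(1-\tau)f(x)+\tau f(z)+\sum_\ell\mathbb E\,c_\ell(T_\ell)-\tau\Phi(d),\\ |I_1(w)\setminus I_1(x)|&\le \mathrm{In}+(m+3)q,\\ \|w\|_0&\le\|x\|_0+\mathrm{In}-\mathrm{Out}+(m+3)q .\end{aligned}$$

*Proof.* Take $A$ from Definition 2.4, and define $F_\ell(t)\in\mathbb R^{m+3}$ by
$$F_\ell(t)=\big(tAu^\ell,\ \ t\nabla g(x)^\top u^\ell+c_\ell(t),\ \ n_\ell^+1_{t>0},\ \ n^+_\ell1_{t>0}-n_\ell^-1_{t=1}\big).$$
Consider all ways of reassigning the probabilities of the values of the $T_\ell$ that preserve $\sum_\ell\mathbb E F_\ell(T_\ell)$. They form a nonempty polytope, defined by nonnegativity and $J+m+3$ equations. A vertex has at most $J+m+3$ positive entries, so at most $m+3$ of its $J$ distributions are not point masses.

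Let $\bar t_\ell$ be the means of these distributions, and set $v=\sum_\ell\bar t_\ell u^\ell$ and $w=x+v$. Then $v\in[0,d]$ and $Av=\tau Ad$. Hence $h(w)\le(1-\tau)h(x)+\tau h(z)$, and in particular $w\in X$. By Jensen's inequality,
$$g(w)\le g(x)+\nabla g(x)^\top v+\sum_\ell c_\ell(\bar t_\ell)\le g(x)+\tau\nabla g(x)^\top d+\sum_\ell\mathbb E\,c_\ell(T_\ell).$$
Since $\nabla g(x)^\top d=g(z)-g(x)-\Phi(d)$, the first inequality follows.

At most $\sum_\ell n_\ell^+1_{\bar t_\ell>0}$ indices enter the support. An index counted in $n_\ell^-$ occurs in no other piece, and it leaves the support when $\bar t_\ell=1$. Finally, each of the last two components of $F_\ell$ ranges over an interval of length at most $n_\ell^++n_\ell^-\le q$. Replacing the exceptional distributions by their means therefore changes each count by at most $(m+3)q$. ∎

As a first application, we extend the known $O(\kappa^2)$ guarantee to our constrained setting.

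**Proposition 3.3.** For every class $\mathcal G$ and every $r\ge3(m+3)$, we have $\beta(r)\le6\kappa^2$.

*Proof.* Let $x$ be $r$-optimal, and let $z\in X$ satisfy $6\kappa^2\|z\|_0\le s$. If $p\le r$, then $z$ is an $r$-neighbor and we are done. Otherwise set $\tau=(m+3)/(\kappa p)<1/(3\kappa)$. Use the pieces $d_ie_i$, with $c_i(t)=\frac L2t^2d_i^2$ and the following variables.

- For $i\in P$, let $T_i=1/(2\kappa)$ with probability $2\kappa\tau$, and $T_i=0$ otherwise.
- For $i\in R$, let $T_i=1$ with probability $\tau/(2\kappa)$. Otherwise let $T_i$ equal the constant in $[0,\tau]$ that makes the mean $\tau$.
- For all other $i$, let $T_i=\tau$.

In each case $\mathbb ET_i^2\le\tau/\kappa$, so $\sum_i\mathbb E\,c_i(T_i)\le\tau\Phi(d)$. By (3.1), $|R|\ge6\kappa^2p-\sigma$. Hence $\mathrm{In}=2(m+3)$ and $\mathrm{Out}\ge3(m+3)-\sigma$. Lemma 3.2 gives an $r$-neighbor $w$ with $f(x)\le f(w)\le(1-\tau)f(x)+\tau f(z)$. Thus $f(x)\le f(z)$. ∎

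**Remark 3.4.** The radius has to grow linearly with $m$. Take $X=\{x\mid x_1=\dots=x_{m+1}\}$ and $f(x)=\|x-\sum_{i\le m+1}e_i\|^2$. The origin is $m$-optimal for every $s$, so $\beta(r)=\infty$ for $r\le m$.

## 4. Global guarantees under hyperfiniteness

In this section $\mathcal G$ is hyperfinite and $\varepsilon\in(0,1]$. We set
$$\delta=\frac{\varepsilon}{300\kappa},\qquad j=\big\lfloor3\sqrt\kappa\,\ln(1/\delta)\big\rfloor,\qquad \vartheta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},$$
and we choose integers $q$ and $r$ with
$$\varphi(q)\,V(j)^2\le\delta^6,\qquad r\ge(m+3)\,q/\delta^3. \tag{4.1}$$
They exist by Lemma 2.3(ii), and they do not depend on $n$ or $s$.

We first replace $d$ by a vector that agrees with it on almost all of a prescribed index set and splits into small parts that do not interact.

**Lemma 4.1.** For every nonempty $D\subseteq I_1(d)$ there is an $a\in[0,d]$ such that:

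(i) $a_i\ne d_i$ for at most $\delta^3|D|/3$ indices $i\in D$;

(ii) the subgraph of $G$ induced by $I_1(a)$ has components of at most $q$ vertices;

(iii) $\Phi(a)+\frac\mu2\|d-a\|^2\le\Phi(d)+\delta L\|d\|^2$.

*Proof.* *Step 1: releasing the large entries.* Let
$$\theta^2=\frac{6\|d\|^2}{\delta^3|D|},\qquad D_0=\{i\in D\mid d_i^2\le\theta^2\}.$$
Then $|D\setminus D_0|\le\delta^3|D|/6$. Let $a^*$ minimize $\Phi$ over the box
$$K=\{a\in[0,d]\mid a_i=d_i\ \text{for all } i\in D_0\}.$$
Denote the left side of (iii) by $\Psi(a)$. Since $d\in K$, strong convexity gives $\Psi(a^*)\le\Phi(d)$. Moreover, $\|\nabla\Psi\|\le2L\|d\|$ on $[0,d]$. Hence (iii) holds for every $a\in[0,d]$ with $\|a-a^*\|\le\delta\|d\|/2$.

*Step 2: a local approximation of $a^*$.* Starting from $a^0=u^0=d_{D_0}$, run the accelerated projected gradient method
$$a^{l+1}=\Pi_K\big[u^l-\tfrac1L\nabla\Phi(u^l)\big],\qquad u^{l+1}=a^{l+1}+\vartheta(a^{l+1}-a^l).$$
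For a $\mu$-strongly convex function with $L$-Lipschitz gradient, and any closed convex set containing $a^0$, this method satisfies [3, Theorem 10.42]
$$\Phi(a^j)-\Phi(a^*)\le\big(1-\kappa^{-1/2}\big)^j\Big(\Phi(a^0)-\Phi(a^*)+\tfrac\mu2\|a^0-a^*\|^2\Big).$$
The last factor is at most $2(\Phi(a^0)-\Phi(a^*))$. In particular $\Phi(a^j)\le2\Phi(a^0)$. Using (3.1) and strong convexity, we obtain
$$\|a^j-a^*\|^2\le2\kappa\exp(-j/\sqrt\kappa)\,\|a^0\|^2,\qquad \|a^j\|^2\le2\kappa\|a^0\|^2. \tag{4.2}$$
Since $\exp(-j/\sqrt\kappa)\le3\delta^3$ and $\kappa\delta\le1/300$, we have $\|a^j-a^*\|\le\delta\|d\|/4$.

Now fix an index $i$, and let $B_i$ be the ball of radius $j$ around $i$ in $G$. Run the method a second time, from $a^0_{B_i}$, on the box that agrees with $K$ in the coordinates of $B_i$ and is $\{0\}$ in the others. Projections onto boxes act coordinatewise. Each partial derivative of $\Phi$ depends only on its own coordinate and the adjacent ones. By induction, the vectors $a^l,u^l$ of the two runs therefore agree within distance $j-l$ of $i$. The second bound in (4.2), applied to the second run, yields
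$$(a_i^j)^2\le2\kappa\theta^2\,|B_i\cap D_0| .$$
Writing $V=V(j)$, we conclude that $\|a^j\|_0\le V|D|$ and $\|a^j\|_\infty^2\le2\kappa V\theta^2$.

*Step 3: removing a separator.* Apply Lemma 2.3(i) to the subgraph induced by $I_1(a^j)$. It gives a set $Z$ with $|Z|\le\varphi(q)V|D|$. Let $a$ be $a^j$ with the entries in $Z$ set to zero. Then (ii) holds. Property (i) holds because $|Z|\le\delta^6|D|$ and $a_i=d_i$ on $D_0\setminus Z$. Finally,
$$\|a-a^j\|^2\le2\kappa\varphi(q)V^2|D|\theta^2\le12\kappa\delta^3\|d\|^2\le\delta^2\|d\|^2/16 .$$
Thus $\|a-a^*\|\le\delta\|d\|/2$, which proves (iii). ∎

Step 2 is a nonlinear, constrained counterpart of the Chebyshev argument used in [12] for inverses of banded matrices. We can now prove the main positive result.

**Theorem 4.2.** Let (4.1) hold. Let $x$ be feasible, and let $z\in X$ satisfy $(1+\varepsilon)\|z\|_0\le s$. Then there are $\tau\in[1/s,1]$ and an $r$-neighbor $w$ of $x$ such that
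$$f(w)\le(1-\tau)f(x)+\tau f(z).$$

*Proof.* If $p\le r$, take $w=z$ and $\tau=1$. Assume from now on that $p>r$. Choose $R'\subseteq R$ with $|R'|=\min\{|R|,2p\}$. By (3.1) and $\varepsilon\le1$,
$$|R'|+\sigma\ge(1+\varepsilon)p. \tag{4.3}$$
Apply Lemma 4.1 with $D=P\cup R'$, and put $b=d-a$. Since $|D|\le3p$, the vector $b$ has at most $\delta^3p$ nonzeros in $D$. Set
$$\alpha=\frac\varepsilon{12},\qquad \tau=\frac{2(m+3)q}{\varepsilon p}.$$
Then $1/s\le\tau\le2\delta^3/\varepsilon\le\delta^2$. We apply Lemma 3.2 with two kinds of pieces.

- For each component $C$ of the subgraph induced by $I_1(a)$, use the piece $a_C$. Let $T_C=1$ with probability $\tau(1-\alpha)$, $T_C=1/2$ with probability $2\tau\alpha$, and $T_C=0$ otherwise.
- For each $i$ with $b_i\ne0$, use the piece $b_ie_i$. Let $T_i=\delta^2$ with probability $\tau/\delta^2$, and $T_i=0$ otherwise.

All these variables have mean $\tau$.

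*The support.* We have
$$\mathrm{In}\le\tau(1+\alpha)p+\frac{\tau}{\delta^2}\,\delta^3p\le2\tau p,$$
$$\mathrm{Out}\ge\tau(1-\alpha)(|R'|-\delta^3p)\ge\tau(|R'|-2\alpha p-\delta p).$$
Together with (4.3), this gives
$$\mathrm{In}-\mathrm{Out}\le\tau\big(\sigma-\varepsilon p+3\alpha p+2\delta p\big)\le\sigma-\tfrac12\tau\varepsilon p=\sigma-(m+3)q .$$
Also, $\mathrm{In}+(m+3)q\le5(m+3)q/\varepsilon\le r$. The point provided by Lemma 3.2 is therefore an $r$-neighbor of $x$.

*The objective.* If $u$ and $v$ have disjoint supports with no edge between them, then
$$\Phi(u+v)-\Phi(u)-\Phi(v)=\int_0^1\!\!\int_0^1u^\top\nabla^2g(x+tu+t'v)\,v\,dt\,dt'=0 .$$
Let $v'=\sum_Ct_Ca_C$ and $v''=\sum_it_ib_ie_i$, with coefficients in $[0,1]$. Since $\|\nabla\Phi(v')\|\le L\|v'\|$,
$$\begin{aligned}\Phi(v'+v'')&\le\Phi(v')+L\|v'\|\|v''\|+\tfrac L2\|v''\|^2\\&\le\sum_C\Phi(t_Ca_C)+\tfrac{\delta L}2\|v'\|^2+\tfrac L\delta\|v''\|^2 .\end{aligned}$$
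We may thus take
$$c_C(t)=\Phi(ta_C)+\tfrac{\delta L}{2}\,t\,\|a_C\|^2,\qquad c_i(t)=\tfrac L\delta\, t^2b_i^2 .$$
The half steps now produce a strict gain. By strong convexity, $\Phi(a_C/2)\le\frac12\Phi(a_C)-\frac\mu8\|a_C\|^2$, and so
$$\mathbb E\,\Phi(T_Ca_C)\le\tau\Phi(a_C)-\tfrac{\tau\alpha\mu}4\|a_C\|^2 .$$
Moreover, $\mathbb E\,c_i(T_i)=\tau\delta Lb_i^2$. We sum over the pieces and use $\|a\|,\|b\|\le\|d\|$ and Lemma 4.1(iii):
$$\begin{aligned}\frac1\tau\sum_\ell\mathbb E\,c_\ell(T_\ell)&\le\Phi(a)-\tfrac{\alpha\mu}4\|a\|^2+\tfrac32\delta L\|d\|^2\\&\le\Phi(d)-\tfrac{\alpha\mu}4\big(\|a\|^2+\|b\|^2\big)+\tfrac52\delta L\|d\|^2 .\end{aligned}$$
Since $\|a\|^2+\|b\|^2\ge\|d\|^2/2$ and $\alpha\mu/8=\varepsilon\mu/96\ge3\delta L$, we arrive at
$$\sum_\ell\mathbb E\,c_\ell(T_\ell)\le\tau\Phi(d)-\tfrac12\tau\delta L\|d\|^2. \tag{4.4}$$
Lemma 3.2 completes the proof. ∎

**Corollary 4.3.** Let (4.1) hold. Let $x^*$ be $r$-optimal, for instance a limit point of SNS as in Theorem 3.1. Let $z\in X$ satisfy $(1+\varepsilon)\|z\|_0\le s$.

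(i) We have $f(x^*)\le f(z)$. Hence $\beta(r)\le1+\varepsilon$.

(ii) If $0\in X$ and $f^*$ is the optimal value of (1.1), then
$$f(x^*)-f^*\le2\kappa\varepsilon\,\big(f(0)-f^*\big).$$

(iii) If $x^0$ is feasible and each $x^{l+1}$ is a best $r$-neighbor of $x^l$, then
$$f(x^l)-f(z)\le(1-1/s)^l\max\{0,f(x^0)-f(z)\}.$$

*Proof.* Parts (i) and (iii) are immediate from Theorem 4.2.

In (ii) we may assume $s>r$, since otherwise $x^*$ is globally optimal. We may also assume $\varepsilon\le1/2$, since $f(x^*)\le f(0)$. Let $\bar x$ be a global minimizer. It minimizes $f$ on the segment joining it to $0$, so $f(0)-f^*\ge\frac\mu2\|\bar x\|^2$.

Apply Lemma 3.2 with $(\bar x,0)$ in place of $(x,z)$. Use the coordinate pieces, Bernoulli variables of mean $2\varepsilon$, and $c_i(t)=\frac L2t^2\bar x_i^2$. We obtain $w\in X$ with $\|w\|_0\le(1-2\varepsilon)s+m+3\le(1-\varepsilon)s$ and
$$f(w)-f^*\le2\varepsilon\Big(f(0)-f^*+\tfrac{L-\mu}2\|\bar x\|^2\Big)\le2\kappa\varepsilon\,\big(f(0)-f^*\big).$$
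By (i), $f(x^*)\le f(w)$. ∎

Part (ii) compares $x^*$ with the optimum for the same budget $s$. Each step in (iii) solves at most $(n+1)^{2r}$ convex problems, so the scheme needs polynomially many of them for fixed $(\mathcal G,\kappa,m,\varepsilon)$. The search never uses the graph or the decomposition $g+h$.

**Example 2.** Suppose that the variables can be placed at distinct points of $\mathbb Z^\nu$ so that only variables at bounded distance interact. The case $\nu=1$ is that of banded Hessians. A randomly shifted partition into cubes gives $\varphi(q)=O(q^{-1/\nu})$, and $V(j)=O(j^\nu)$. A radius $(m+3)\operatorname{poly}(\kappa/\varepsilon)$ therefore suffices.

**Remark 4.4.** The slack in (4.4) allows dense perturbations. Theorem 4.2 remains true if $f+\iota_X=g+h+\omega$, where $\nabla\omega$ is Lipschitz with constant $L'\le\delta L/2=\varepsilon\mu/600$.

To see this, apply Lemma 3.2 to $g+\omega$; its proof uses only differentiability of this function. For $v\in[0,d]$, the perturbation changes $\Phi(v)$ by at most $\frac{L'}2\|v\|^2\le\frac{L'}2d^\top v$ in absolute value. It is enough to add $\frac{L'}2\,t\,d^\top u^\ell$ to each $c_\ell(t)$. The total loss is at most $\tau L'\|d\|^2$, which (4.4) absorbs.

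Truncating to a band then covers well-conditioned Gram matrices with entries $O((1+|i-j|)^{-\gamma})$ for some $\gamma>1$. Autoregressive correlation matrices are an example.

## 5. Lower bounds and the dichotomy

All the problems in this section have $X=\mathbb R^n$ and a quadratic objective, and we assume $\kappa>1$. We assemble them from independent blocks.

**Definition 5.1.** A *block* is a pair $(f,x)$, where $x$ is a point and $f$ is a quadratic function. The Hessian of $f$ must be $2Q$ with $I\preceq Q\preceq\kappa I$, and its graph must lie in $\mathcal G$. For $\lambda>0$, the block is *$\lambda$-stable* if
$$f(w)-f(x)\ge\lambda\min\{r,\ \|x\|_0-\|w\|_0\}\quad\text{whenever }|I_1(w)\setminus I_1(x)|\le r .$$

**Lemma 5.2.** Let $(f_1,x^1)$ be $\lambda_1$-stable, and let $f_1(z^1)<f_1(x^1)$. Let $(f_2,x^2)$ be $\lambda_2$-stable, with $x^2\ne0$. Put
$$\Gamma=\frac{f_1(x^1)-f_1(z^1)}{\lambda_1},\qquad B=\frac{\lambda_2\|x^2\|_0}{f_2(0)-f_2(x^2)} .$$
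Then
$$\beta(r)\ge\frac{\|x^1\|_0+B\Gamma}{\|z^1\|_0}.$$
A second block with $B=1$ is always available.

*Proof.* Replacing $f(w)$ by $f(\sqrt\lambda\,w)/\lambda$ and rescaling the points preserves the Hessian. We may therefore assume $\lambda_1=\lambda_2=1$. Sum $k_1$ copies of $f_1$ and $k_2$ copies of $f_2$, on disjoint sets of variables. Let $x^*$ consist of the corresponding copies of $x^1$ and $x^2$, and set $s=\|x^*\|_0$.

Let $w$ be an $r$-neighbor of $x^*$, and let $n_\ell$ be the net decrease of the support size in copy $\ell$. Then $\sum_\ell n_\ell\ge0$, and the negative $n_\ell$ sum to at least $-r$. Hence
$$f(w)-f(x^*)\ge\sum_\ell\min\{r,n_\ell\}\ge0,$$
so $x^*$ is $r$-optimal.

Let $z$ equal $z^1$ on the copies of the first block and $0$ on the others. Then $f(z)<f(x^*)$ whenever $k_2\|x^2\|_0<k_1B\Gamma$, and in that case $\beta(r)\ge s/\|z\|_0$. The bound follows by letting $k_2\|x^2\|_0/k_1$ increase to $B\Gamma$. For the last claim, take $f_2(w)=(w-1)^2$ on $\mathbb R$ and $x^2=1$. ∎

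We begin with classes of bounded degree. The function $f_1$ below, and its analysis through Cheeger's inequality, also appear in the hardness reduction of [19]. Our second block supplies an additional factor $\kappa$.

**Proposition 5.3.** Let $1\le\Delta<\infty$.

(i) For all $r$, we have $\beta(r)\ge1+\dfrac{\kappa-1}{2\kappa\Delta}\,\varphi(r)$.

(ii) If $\inf_q\varphi(q)>\phi>0$ and $c=\phi^2/(4\Delta^2)$, then $\beta(r)\ge c^2\kappa^2/4$ for all $r$.

*Proof.* For a graph of $\mathcal G$ with $N$ vertices and Laplacian $\Lambda$, put $t=(\kappa-1)/(2\Delta)$ and $Q=I+t\Lambda$. Then $I\preceq Q\preceq\kappa I$. Let
$$f_1(w)=w^\top Qw-2\cdot\mathbf 1^\top w,\qquad x^1=0,\qquad z^1=\mathbf 1,$$
so that $f_1(z^1)=-N$.

(i) Given $0<\phi<\varphi(r)$, choose the graph so that $|\partial R|\ge\phi|R|$ whenever $|R|\le r$. The principal submatrices of $Q$ satisfy $(Q_{RR})^{-1}\preceq I-(t/\kappa)\Lambda_{RR}$. The number $\mathbf 1^\top\Lambda_{RR}\mathbf 1$ counts the edges leaving $R$. If $w$ has such a support $R$, then
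$$f_1(w)\ge-\mathbf 1^\top (Q_{RR})^{-1}\mathbf 1\ge-(1-t\phi/\kappa)\,|R| .$$
The block is thus stable with $\lambda_1=1-t\phi/\kappa$, which is positive because $\phi\le\Delta$. Lemma 5.2 with $B=1$ gives $\beta(r)\ge1/\lambda_1\ge1+t\phi/\kappa$. Now let $\phi\uparrow\varphi(r)$.

(ii) Choose the graph so that $|\partial R|\ge\phi|R|$ whenever $|R|\le4\kappa r$. Let $\|w\|_0\le4\kappa r$. Integrating over the level sets of $(w_i^2)$ and applying Cauchy–Schwarz gives
$$\phi\|w\|^2\le\sum_{\{i,i'\}\text{ edge}}|w_i^2-w_{i'}^2|\le(w^\top\Lambda w)^{1/2}\,(2\Delta\|w\|^2)^{1/2}.$$
Consequently,
$$w^\top Qw\ge\big(1+c(\kappa-1)\big)\|w\|^2\ge c\kappa\|w\|^2. \tag{5.1}$$
We may therefore take $\lambda_1=1/(c\kappa)$, which gives $\Gamma=c\kappa N$.

Let $f_2(w)=(\mathbf 1-w)^\top Q(\mathbf 1-w)$ and $x^2=\mathbf 1$, so that $f_2(0)=N$. Suppose that $w$ has $l$ zeros, and put $v=\mathbf 1-w$. If more than $4\kappa r$ entries of $v$ exceed $1/2$, then $f_2(w)\ge\|v\|^2\ge\kappa r$. Otherwise, (5.1) applies to the vector $v^+$ with entries $\max\{v_i-1/2,0\}$. This truncation increases neither the absolute values of the entries nor those of their differences. Hence
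$$f_2(w)\ge (v^+)^\top Qv^+\ge c\kappa\, l/4 .$$
Thus $\lambda_2=B=c\kappa/4$ is admissible, and Lemma 5.2 gives the claim. ∎

Vertices of large degree are a separate obstruction, even in trees.

**Proposition 5.4.** If $\Delta=\infty$, then for all $r$,
$$\beta(r)\ge\max\Big\{\frac{(\kappa+1)^2}{4\kappa},\ \frac{\kappa^2}{64}\Big\}.$$

*Proof.* The class contains the star with center $0$ and leaves $1,\dots,N$, for every $N\ge4\kappa r$. With $t=(\kappa-1)/2$, define $Q$ by
$$v^\top Qv=\|v\|^2+t\sum_{i=1}^N\big(v_i-v_0/\sqrt N\big)^2 .$$
Then $I\preceq Q\preceq\kappa I$. Let $f_1(w)=w^\top Qw-2\sum_{i\ge1}w_i$ and $x^1=0$. If at most $r$ leaves of $w$ are nonzero, then
$$\sum_{i\ge1}\big(w_i-w_0/\sqrt N\big)^2\ge\sum_{i\ge1}w_i^2-\frac1N\Big(\sum_{i\ge1}w_i\Big)^2\ge\Big(1-\frac rN\Big)\sum_{i\ge1}w_i^2 .$$
The block is therefore stable with $1/\lambda_1=1+t(1-r/N)$. The best multiple $z^1$ of $(t\sqrt N/(1+t),1,\dots,1)$ has value $-N(1+t)/(1+2t)$. As $N\to\infty$,
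$$\frac{\Gamma}{\|z^1\|_0}\to\frac{(1+t)^2}{1+2t}=\frac{(\kappa+1)^2}{4\kappa}\ge\frac\kappa4 .$$
Taking $B=1$ gives the first bound.

For the second, let $x^2=(\sqrt N,1,\dots,1)$ and $f_2(w)=v^\top Qv$, where $v=x^2-w$. Then $f_2(0)=2N$. If $v_0\ge\sqrt N/2$, we have $f_2(w)\ge N/4\ge\kappa r$. Otherwise every zero of $w$ is a leaf, and each contributes at least $1+t/4\ge\kappa/8$ to $f_2(w)$. Hence $\lambda_2=\kappa/8$ is admissible, and $B\ge\kappa/16$. ∎

Since $V(j)^2\le\delta^{-6\sqrt\kappa\ln(\Delta+1)}$, the first condition in (4.1) holds whenever
$$\varphi(q)\le\delta^{\,6+6\sqrt\kappa\,\ln(\Delta+1)}. \tag{5.2}$$
The next result shows that the order of this exponent cannot be improved.

**Proposition 5.5.** If $\mathcal G$ contains all trees of maximum degree $\Delta\ge3$, then, with $\vartheta$ as in Section 4,
$$\beta(r)\ge1+\frac{\vartheta^2}{4\kappa}\,(2r)^{-4/((\sqrt\kappa-1)\ln(\Delta-1))}.$$

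*Proof.* Let $D=\Delta-1$ and $H=\lceil\log_D(2r)\rceil$. Take the complete $D$-ary tree of height $H$. It has $N=D^H\ge2r$ leaves and $N'\le N$ internal vertices. Write $\pi(i)$ for the parent of $i$. With $t=(\kappa-1)/4$, define $Q$ by
$$v^\top Qv=\|v\|^2+t\sum_{i\ne\text{root}}\big(v_i-v_{\pi(i)}/\sqrt D\big)^2 .$$
Then $I\preceq Q\preceq\kappa I$. Let $x^1$ equal a large constant $M$ on the internal vertices and $0$ on the leaves. Set
$$f_1(x^1+v)=v^\top Qv-2\sum_{i\text{ leaf}}v_i .$$

Eliminate from $Q$, by Schur complementation, all internal vertices except the root. The off-diagonal entries remain nonpositive. By symmetry, the resulting leaf block $S^0$ has a constant row sum $E^0$, and the root column is constant on the leaves. In particular $S^0\succeq E^0I$. Eliminating the root as well gives
$$S=S^0-\frac{E^0-E}{N}\,\mathbf 1\mathbf 1^\top,$$
where $E\le E^0$ is the row sum of $S$, and $1\le E\le\kappa$. A leaf vector $u$ with at most $r\le N/2$ nonzeros thus satisfies $u^\top Su\ge\frac12(E^0+E)\|u\|^2$.

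A point that vanishes at an internal vertex has $f_1\ge M^2-N$. For large $M$, the block is therefore stable with $\lambda_1=2/(E^0+E)$. The minimum of $f_1$ is $-N/E$. Lemma 5.2 with $B=1$ gives
$$\beta(r)\ge\frac{N'+N(E^0+E)/(2E)}{N'+N}\ge1+\frac{E^0-E}{4\kappa}.$$

It remains to bound $E^0-E$. Let $v$ minimize $v^\top Qv$ with all leaves equal to $1$. Let $v^0$ be the minimizer when the root is also fixed at $0$. Then
$$N(E^0-E)=(v^0-v)^\top Q(v^0-v)\ge v_{\rm root}^2 .$$
By symmetry, $v$ equals $D^{l/2}\gamma_l$ at height $l$, where $\gamma_0=1$. With the convention $\gamma_{H+1}=\gamma_H$, the optimality conditions read
$$\gamma_l+t(2\gamma_l-\gamma_{l-1}-\gamma_{l+1})=0,\qquad 1\le l\le H .$$
Since $\vartheta+1/\vartheta=2+1/t$, their solution is
$$\gamma_l=\frac{\vartheta^l+\vartheta^{2H+1-l}}{1+\vartheta^{2H+1}} .$$
Hence $E^0-E\ge\gamma_H^2\ge\vartheta^{2H}$. The claim follows from $H\le1+\log_D(2r)$ and $\ln(1/\vartheta)\le2/(\sqrt\kappa-1)$. ∎

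We can now state the dichotomy.

**Theorem 5.6.** Let $\mathcal G$ be a class of graphs, and let $m\ge0$ and $\kappa>1$.

(i) If $\mathcal G$ is hyperfinite, then $\beta(\infty)=1$.

(ii) If $\mathcal G$ is not hyperfinite, then $\beta(\infty)>1$. Moreover, there is a $c_{\mathcal G}>0$, depending only on $\mathcal G$, such that
$$c_{\mathcal G}\,\kappa^2\le\beta(r)\le6\kappa^2\qquad\text{for all }r\ge3(m+3).$$

(iii) Let $\mathcal G$ consist of the forests, or of the planar graphs, with degrees at most $\Delta$, where $\Delta\ge3$. Let $\kappa\ge2$, and let $r(\varepsilon)$ be the least $r$ with $\beta(r)\le1+\varepsilon$. There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $\varepsilon$,
$$\varepsilon^{-c_1\sqrt\kappa\,\ln\Delta}\le r(\varepsilon)\le\varepsilon^{-c_2\sqrt\kappa\,\ln\Delta}.$$

*Proof.* Part (i) is Corollary 4.3(i).

If $\mathcal G$ is not hyperfinite, Lemma 2.3(ii) leaves two cases. If $\Delta=\infty$, apply Proposition 5.4. If $\Delta<\infty$ and $\inf_q\varphi(q)>0$, apply both parts of Proposition 5.3. The upper bound in (ii) is Proposition 3.3.

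In (iii), the lower bound follows from Proposition 5.5. For the upper bound, a planar graph on $N$ vertices splits into components of at most $q$ vertices after the removal of $O(N/\sqrt q)$ vertices [20]. Deleting the incident edges and averaging as in Appendix A gives $\varphi(q)=O(\Delta/\sqrt q)$. Now use (5.2) and Corollary 4.3(i). ∎

The framework of [18] admits neighborhoods other than Hamming balls. Our last result shows that this freedom does not avoid the lower bounds.

**Proposition 5.7.** For all $n$ and $s$, let $\mathcal N$ assign to each feasible pair $(x,y)$ at most $n^r$ feasible pairs, independently of $f$. Each instance built in Lemma 5.2 can be padded with variables and renumbered, without changing its type, so that
$$f(x^*)\le f(w)\quad\text{for all }(\hat x,\hat y)\in\mathcal N(x^*,y^*)\text{ and all }w\in\mathcal X(\hat y).$$
Here $y^*$ is defined by $I_0(y^*)=I_1(x^*)$.

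*Proof.* Let $W$ be the set of original variables that vanish at $x^*$. Add variables, each contributing a term $w_i^2$ to $f$, until there are $n$ in total. Place $W$ uniformly at random among the $n-s$ zero positions of $x^*$. This placement does not affect $(x^*,y^*)$ or its neighborhood.

For large $n$, a given set $I_0(\hat y)$ contains more than $r$ variables of $W$ with probability at most $(s|W|/(n-s))^{r+1}<n^{-r}$. For some placement, this happens for no neighbor. Given $w\in\mathcal X(\hat y)$, set its added variables to zero. This does not increase $f$, and it yields an $r$-neighbor of $x^*$ in the original instance. ∎

## 6. Conclusions

We have determined the Hessian patterns on which neighborhood search approaches global optimality uniformly in the dimension: they are exactly the hyperfinite ones. On these patterns, SNS with a fixed radius matches every solution that uses slightly fewer variables, also under bounds and a fixed number of coupling constraints. On all other patterns the loss stays quadratic in the condition number at every fixed radius.

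The constants in (4.1) have not been optimized, and the resulting radii are far larger than those used in practice. Theorem 5.6(iii) shows that part of this cost is unavoidable in the worst case. The exact exponent on lattices remains open.

## Appendix A. On the relationship between hyperfiniteness and expansion

*Proof of Lemma 2.3.* (i) While vertices remain, choose in the remaining graph a set $R$ with $1\le|R|\le q$ and $|\partial R|\le\varphi(q)|R|$. Put $\partial R$ into the separator and delete $R\cup\partial R$. The chosen sets are disjoint and pairwise nonadjacent. The separator has at most $\varphi(q)N$ vertices.

(ii) Suppose that $\Delta<\infty$ and $\varphi(q)\to0$. Deleting the at most $\Delta\varphi(q)N$ edges incident to the separator in (i) shows that $\mathcal G$ is hyperfinite.

Conversely, let $\mathcal G$ be hyperfinite. A star on $N$ vertices requires at least $N-q$ edge deletions. Taking $\varepsilon=1/2$ therefore excludes large stars, so $\Delta<\infty$. If deleting at most $\varepsilon N$ edges leaves components $R$ of at most $q$ vertices, then $\sum_R|\partial R|\le2\varepsilon N$. Some component has $|\partial R|\le2\varepsilon|R|$, and hence $\varphi(q)\le2\varepsilon$. ∎
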